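# Efficient Logic Programs for Several Modes by Unification on Non-Ground Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predicate can be made to work in several modes in two ways. One can add control, such as instantiation tests, delay declarations, or one ordering of the clause bodies per mode. Or one can look for a single definite program that suits all modes under the left-to-right selection rule. We give a general construction of the second kind. It needs a fixed change of representation: every function symbol is annotated with a small term containing a repeated variable, and variables stay variables.

Suppose that a relation comes with finitely many modings or argument filters, each with a Turing machine that lists the finitely many answers to an input. We construct one definite program which terminates for all these modes, with or without occur check, and which finds every answer to a query without repeated variables exactly once. If all machines run in polynomial time, then so does the program. For a function and its inverse, the program has no alternative derivations, and its number of resolution steps is linear in the sum of the two running times.

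We also determine two limits of this result. If one program must handle *all* partial instantiations of a bit list, then it can do so in quasi-polynomial time per answer exactly when uniform monotone circuits of quasi-polynomial size detect failure. Moreover, no representation of the arguments by *ground* terms of polynomial size can replace the annotation, even for two modes.

**Keywords:** logic programming, termination, modes, argument filters, unification, monotone circuits

## 1. Introduction

A logic program defines a relation, so one would like to use the same clauses whichever arguments are given. Under the left-to-right selection rule, this often fails. A program that is fast in one mode may search exponentially long in another, or it may not terminate at all.

A satisfactory program for several modes

(I) should be a *definite* program, run with the left-to-right selection rule, and

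(II) should *terminate quickly* in each mode, provided that each mode has a fast algorithm of its own.

We show that (I) and (II) can be achieved together for finitely many modes with finitely many answers per input. The price is that data must be represented by non-ground terms, and we prove that this price cannot be avoided in general.

Section 1.1 recalls the usual treatment of multiple modes. Section 1.2 discusses earlier uses of unification as a computing device and states our results. Section 1.3 outlines the paper.

### 1.1 The Classical Treatment of Multiple Modes

**Example 1.1.** Let $\mathit{Ev}$ consist of the triples $(p,x,y)$ where $p$ is a monic non-constant polynomial over a field $\mathbb F_{2^n}$ and $p(x)=y$. To fix the fields, we take $n=2\cdot3^j$ and the irreducible modulus $\xi^n+\xi^{n/2}+1$.

Given $p$ and $x$, Horner's rule computes $y$. Given $p$ and $y$, all solutions $x$ can be listed in deterministic polynomial time [Berlekamp 1970]. Both algorithms can be written as definite programs $\mathsf{eval}$ and $\mathsf{root}$. But the clause
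$$\mathsf r(P,X,Y)\ \text{:-}\ \mathsf{eval}(P,X,Y),\ \mathsf{root}(P,Y,X).$$
does not combine their advantages. If $X$ is unknown, then $\mathsf{eval}$ tries all its values before $\mathsf{root}$ is called. Exchanging the two atoms moves the problem to the other mode.

The standard remedies give up (I). One can test the instantiation of $X$, delay atoms until their inputs are known [Naish 1986], or generate separately ordered code for every mode, as in Mercury [Somogyi et al. 1996]. The inversion of Prolog programs was studied by Shoham and McDermott [1984], and Pedreschi et al. [2002] survey how termination depends on the selection rule. Within (I), Kiselyov et al. [2008] developed programs for binary arithmetic that can be used in all modes. These programs are tailored to the particular relations.

Our starting point is the work of Schneider-Kamp et al. [2009]. They describe classes of queries by *argument filters*, which generalize modings, and they prove termination for programs that need not be well moded. Their transformation replaces unification by matching against possibly infinite terms. A predicate that is used in several modes is copied once per mode. This helps to prove termination of a given program, but it does not change the program's derivations. We ask for which relations a program satisfying (I) and (II) exists at all. The answer depends on the difference between unification and matching.

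### 1.2 Unification as a Computing Device

Dwork et al. [1984] showed that one unification problem can evaluate a monotone circuit. Mairson [1990] simulated Turing machines in ML type inference, where truth values become terms with repeated variables. Mellish [1988] used shared variables to encode finite constraints in grammars. Our "switches" are a variant of these devices, and the circuit encoding in Section 4 is essentially that of Dwork et al.

We use such terms to run the algorithms for all modes *inside unification*. An algorithm whose input is unknown then remains inactive and causes no search. An algorithm whose input is known makes the unwanted resolution steps fail. We obtain the following results.

**(A)** Consider a relation and finitely many argument filters, each with a Turing machine that lists the finitely many answers to an input. On annotated terms, one definite program terminates for all these filters and is sound and complete for queries without repeated variables. Its cost is linear in the running time for the given input plus the running times of all machines on the answers (Theorem 3.8). In particular, polynomial time for each filter separately yields polynomial time for all of them together.

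**(B)** For arbitrary partial instantiations of annotated bit lists, definite programs and uniform monotone circuits have the same power up to quasi-polynomial overhead (Theorem 4.2). Consequently, (A) does not extend to all partial instantiations.

**(C)** Suppose that the arguments of $\mathit{Ev}$ are represented by ground terms of polynomial size. Then for every definite program, the product of the costs of the two modes is at least $2^n/n^{O(1)}$ on some polynomial of degree $n^{O(1)}$ (Theorem 5.1).

For injective functions, (A) is a counterpart of the theorem of Bennett [1973], which combines machines for $f$ and $f^{-1}$ into one reversible machine; see also Palazzo and Roversi [2025]. A reversible machine is inverted by executing its steps in the opposite order. In our program, both directions use the same clauses in the same order. Result (B) is related to the characterization of unit propagation by monotone circuits [Bessiere et al. 2009], but it also covers programs that search.

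### 1.3 Structure of the Paper

Section 2 fixes the notions of derivation, cost, and solver. Section 3 presents the transformation from solvers to a logic program and proves (A). Section 4 proves (B). Section 5 compares annotated and ground representations and proves (C). We discuss limitations in Section 6 and conclude in Section 7.

## 2. Preliminaries on Logic Programs and Solvers

Let $\Sigma$ be a finite signature and $\mathcal T(\Sigma)$ its set of finite ground terms. Terms are finite unless stated otherwise. A term is *linear* if no variable occurs twice in it. We write $|t|$ for the number of positions of $t$ and $\mathit{pre}(t)$ for its prefix notation. For distinct ground terms, neither prefix notation is a prefix of the other. Programs may use auxiliary symbols, including lists and tuples $\langle t_1,\dots,t_k\rangle$.

### 2.1 Logic Programming

It is convenient to identify a derivation with its sequence of clauses.

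**Definition 2.1 (Derivation, Cost).** Let $\mathcal P$ be a definite program, $Q$ a query, and $v=c_1\dots c_k$ a sequence of clauses of $\mathcal P$. For $j=1,\dots,k$, replace the leftmost atom of the current query by the body of a fresh variant of $c_j$, and record the equation between this atom and the head. If all $k$ replacements are possible and the recorded equations have a common solution, then $v$ is a *derivation* of $Q$. It is a *refutation* if the final query is empty.

The derivations of $Q$, ordered by prefix, form its *LD-tree*. The *cost* of $Q$ is the number of nodes of this tree. We say that $Q$ *terminates* if its cost is finite.

With occur check, solutions consist of finite terms. Without occur check, they may contain infinite terms. All our results hold for both conventions.

This is the usual LD-resolution, and the computed substitution is the most general unifier (mgu) of the recorded equations [Apt 1997; Huet 1976]. The definition makes two facts evident. First, we may solve the equations in any order. Second, every derivation of an instance of $Q$ is a derivation of $Q$. We refer to the second fact as *lifting*.

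### 2.2 Argument Filters and Solvers

We regard a relation as a set $\mathcal R\subseteq\mathcal T(\Sigma)$. Several arguments are collected under a dedicated root symbol. The next definition follows Schneider-Kamp et al. [2009].

**Definition 2.2 (Argument Filter).** An *argument filter* $\pi$ assigns a set $\pi(f)\subseteq\{1,\dots,k\}$ to each $f\in\Sigma$ of arity $k$. The term $\pi(t)$ results from $t$ by deleting, at every occurrence of every $f$, the arguments whose positions are not in $\pi(f)$.

A filter describes the queries $t$ for which $\pi(t)$ is ground. We call $\pi(t)$ their *input*. A moding is a filter that deletes arguments only at the dedicated root symbol.

**Definition 2.3 (Solver).** Let $\pi_1,\dots,\pi_\ell$ be argument filters, where $\ell\ge1$. For a ground $\pi_i$-filtered term $u$, let
$$\mathit{Ans}_i(u)=\{z\in\mathcal R\mid\pi_i(z)=u\}.$$
A *solver* for $\pi_i$ is a deterministic multitape Turing machine which halts on every such $u$ and lists $\mathit{Ans}_i(u)$ without repetition. Input and output are in prefix notation. We denote its running time by $T_i(u)$ and assume $T_i(u)\ge|u|$. Given solvers for all $\ell$ filters, define
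$$T(z)=\sum_{j=1}^{\ell}T_j(\pi_j(z)),\qquad S_i(u)=\max\Big\{T_i(u),\sum_{z\in\mathit{Ans}_i(u)}T(z)\Big\}.$$

Thus $\mathit{Ans}_i(u)$ must be finite, and its members have total size at most $T_i(u)$. If $\mathit{Ans}_i(u)=\{z\}$, then $S_i(u)=T(z)$.

## 3. Transforming Solvers into One Logic Program

Throughout this section, we fix $\mathcal R$, the filters $\pi_1,\dots,\pi_\ell$, and their solvers. Section 3.1 defines the representation of data. Section 3.2 turns each solver into a machine that supervises the choices of a derivation. Section 3.3 embeds these machines in a program, and Section 3.4 proves the program correct.

### 3.1 Annotated Terms

Let $\doteq$ be an ordinary binary function symbol, written infix. So $s\doteq t$ is a term, and it does not by itself require $s$ and $t$ to be equal.

**Definition 3.1 (Switch, Annotation).** Let $A=\{a_1,\dots,a_k\}$ be a finite ordered alphabet. For terms $e_b$ with $b\in A$, write $\mathit{case}_{b\in A}(e_b)$ for $\langle e_{a_1},\dots,e_{a_k}\rangle$. The *switch* for $a\in A$ is
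$$\mathit{sw}_A(a)=\mathit{case}_{b\in A}(U_b\doteq V_b),$$
where $U_a$ and $V_a$ are the same variable and all other variables are distinct. Each occurrence of a switch has its own fresh variables.

The *annotation* of a term over $\Sigma$ is defined by
$$\lceil X\rceil=X,\qquad \lceil f(t_1,\dots,t_k)\rceil=\big\langle\mathit{sw}_\Sigma(f),\ f(\lceil t_1\rceil,\dots,\lceil t_k\rceil)\big\rangle.$$

The annotation depends only on $\Sigma$ and increases sizes by a constant factor. A ground term $z$ can be read off from any instance of $\lceil z\rceil$ by ignoring the switches. If $t$ is linear and $z$ is an instance of $t$, then $\lceil z\rceil$ is an instance of $\lceil t\rceil$.

We use two properties of switches.

**(S1)** If $\mathit{case}_{b\in A}(s_b\doteq t_b)$ is an instance of $\mathit{sw}_A(a)$, then $s_a=t_a$.

**(S2)** Suppose that the variables of $\mathit{sw}_A(a)$ occur nowhere else in the equations still to be solved. Then solving $\mathit{sw}_A(a)=\mathit{case}_{b\in A}(s_b\doteq t_b)$ binds these variables to the corresponding $s_b$ and $t_b$, passes the occur check, and leaves just the equation $s_a=t_a$.

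**Example 3.2.** For ground bits, a conditional is usually defined by the facts $\mathsf{if}(0,X,Y,X)$ and $\mathsf{if}(1,X,Y,Y)$. If the bit is unknown, then both facts apply. For annotated bits over $\Sigma=\{0,1\}$, one fact suffices:
$$\mathsf{if}\big(\langle\langle Z\doteq X,\ Z\doteq Y\rangle,B\rangle,\ X,\ Y,\ Z\big).$$
Now an unknown bit causes no branching. If it is later unified with $\lceil0\rceil=\langle\langle W\doteq W,\ U\doteq V\rangle,0\rangle$, then that unification also establishes $Z=X$.

### 3.2 Monitors

An equation released by a switch may itself contain switches. We use this to let one machine instruction trigger the next. A derivation must first build one term for every instruction that may be executed, and it does not know in advance how many are needed.

Our program therefore makes two kinds of choices. It repeatedly chooses between $\mathsf{more}$, which builds a further supply of twice the previous size, and $\mathsf{go}$. After $\mathsf{go}$, it chooses the symbols of an answer in prefix order. The sequence of these choices is the *control word*. For $z\in\mathcal R$, the intended control word is
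$$w(z)=\mathsf{more}^{h(z)}\ \mathsf{go}\ \mathit{pre}(z),$$
where $h(z)$ is the least $h\ge0$ with $T(z)\le2^h$. This word does not depend on the mode.

**Definition 3.3 (Monitor).** A *monitor* for $\pi_i$ has a finite set $\mathit{St}$ of states, an *agenda* holding a sequence of terms, and stacks $1,\dots,m$ over an alphabet $A\supseteq\Sigma\cup\{\mathsf{more},\mathsf{go}\}$. Each state carries one of the following instructions.

- *Push* $a$ on stack $j$ and enter state $q'$.
- *Pop* stack $j$ and enter state $q_a$, where $a$ is the popped symbol.
- *Read*: replace the first term $f(t_1,\dots,t_k)$ of the agenda by the sequence of its arguments at the positions in $\pi_i(f)$, and enter state $q_f$.
- *Abort*.
- *Halt*.

Let $\pi_i(t)$ be ground. The run on $t$ and a word $w$ starts in a state $q_{\mathrm{init}}$ with agenda $t$, with $w$ on stack 1, and with all other stacks empty. The run is suspended if it tries to pop an empty stack or to read an empty agenda.

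Successive reads deliver $\mathit{pre}(\pi_i(t))$. Since two stacks simulate a tape, monitors simulate multitape Turing machines with constant overhead.

**Lemma 3.4 (Monitors for the Solvers).** *There are an integer $c\ge1$ and monitors $\mathcal M_i$ for the filters $\pi_i$ with the following properties. In (b) and (c), $t$ is any term for which $u=\pi_i(t)$ is ground.*

*(a) For every $z\in\mathcal R$, the run of $\mathcal M_i$ on $z$ and $w(z)$ reaches Halt.*

*(b) If $S_i(u)\le2^h$, then the run on $t$ and $\mathsf{more}^{h+1}$ aborts within $c\,2^h$ instructions.*

*(c) Let $\alpha$ be a prefix of the prefix notation of a ground term. The run on $t$ and $\mathsf{more}^h\,\mathsf{go}\,\alpha$ aborts within $c\,2^h$ instructions unless all of the following hold:*

1. *$T_i(u)\le2^h$;*
2. *if $|\mathit{Ans}_i(u)|=1$, then $S_i(u)\le2^h$;*
3. *$\alpha$ is a prefix of $\mathit{pre}(z)$ for some $z\in\mathit{Ans}_i(u)$;*
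4. *if $\alpha=\mathit{pre}(z)$, then $h=h(z)$.*

*Proof.* The monitor works in rounds $h=0,1,\dots$. In round $h$, it first decides whether $T_i(u)\le2^h$ and whether $S_i(u)\le2^h$.

To this end, it reads and stores the input until the input is complete or $2^h$ symbols are stored. Completeness is recognized by counting arities. If the input is incomplete, then both answers are negative. Otherwise, it runs the $i$-th solver for at most $2^h$ steps. If the solver halts, then the monitor runs all $\ell$ solvers on the filtered versions of all listed answers, with one common clock of $2^h$ steps. Preparing their inputs takes $O(T_i(u))$ steps. So the two tests need $O(2^h)$ instructions.

Next, the monitor pops a symbol of the control word. On $\mathsf{more}$, it aborts if $S_i(u)\le2^h$ and starts the next round otherwise. On $\mathsf{go}$, it aborts if Condition 1 or 2 fails or if $\mathit{Ans}_i(u)$ is empty.

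After an accepted $\mathsf{go}$, it pops further symbols and stores them. It keeps a pointer to the first listed answer whose prefix notation extends the stored word, and it aborts if no such answer remains. The pointer only moves forward, and every answer is compared with the stored word from its beginning at most once. Hence this phase takes $O(T_i(u))=O(2^h)$ instructions in total. When the stored word equals some $\mathit{pre}(z)$, the monitor tests $h=h(z)$ by another clocked simulation. It halts if the test succeeds and aborts otherwise.

Summing over the rounds gives the bound $c\,2^h$ and proves (b) and (c).

For (a), let $u=\pi_i(z)$. For $h<h(z)$, we have $2^h<T(z)\le S_i(u)$, so $\mathsf{more}$ is accepted. For $h=h(z)$, we have $T_i(u)\le T(z)\le2^h$. Moreover, $S_i(u)=T(z)$ if $z$ is the only answer. So $\mathsf{go}$ is accepted, and all remaining tests succeed. ∎

### 3.3 The Transformation

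We may assume that all monitors have the same alphabet $A$ and the same number $m$ of stacks. A configuration with state $q$ is encoded by a term
$$\langle\mathit{sw}_{\mathit{St}}(q),x_0,x_1,\dots,x_m\rangle.$$
Here, $x_0$ is the list of the annotated terms on the agenda, and $x_j$ for $j\ge1$ is the list of the switches for the symbols on stack $j$. Each list ends in a fresh variable. We call such a term a *code* of the configuration.

Several monitors may read the same switch of the data. To keep them apart, let $t^{(i)}$ denote the $\ell$-tuple with $t$ in position $i$ and fresh *padding variables* in all other positions.

**Definition 3.5 (Transformation).** The *step term* of $\mathcal M_i$ is
$$G_i=\langle\mathit{case}_{q\in\mathit{St}}(E_q),\ X_0,\dots,X_m\rangle.$$
It contains a variable $C_i$ for the next configuration. The term $E_q$ depends on the instruction of $q$:
$$
\begin{array}{ll}
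\text{Push:}& C_i\doteq\langle\mathit{sw}_{\mathit{St}}(q'),X_0,\dots,X_{j-1},[\mathit{sw}_A(a)\mid X_j],X_{j+1},\dots,X_m\rangle\\[1ex]
\text{Pop:}& X_j\doteq\big[\,\mathit{case}_{a\in A}\big(C_i\doteq\langle\mathit{sw}_{\mathit{St}}(q_a),X_0,\dots,X_{j-1},Y,X_{j+1},\dots,X_m\rangle\big)\ \big|\ Y\,\big]\\[1ex]
\text{Read:}& X_0\doteq\big[\,\big\langle\mathit{case}_{f\in\Sigma}\big(\langle H,C_i\rangle^{(i)}\doteq\langle f(\vec Y_f),D_f\rangle^{(i)}\big),\ H\big\rangle\ \big|\ Y\,\big]\\[1ex]
\text{Abort:}& \mathsf0\doteq\mathsf s(\mathsf0)\\[1ex]
\text{Halt:}& \mathsf0\doteq\mathsf0
\end{array}
$$
For Read, $\vec Y_f$ is a sequence of fresh variables, $\vec Y_f'$ is its subsequence at the positions in $\pi_i(f)$, and
$$D_f=\langle\mathit{sw}_{\mathit{St}}(q_f),[\vec Y_f'\mid Y],X_1,\dots,X_m\rangle.$$
All variables of $E_q$ except $X_0,\dots,X_m,C_i$ are private to $E_q$. Different $G_i$ have disjoint variables.

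We use the abbreviations
$$
\begin{aligned}
I_i&=\langle\mathit{sw}_{\mathit{St}}(q_{\mathrm{init}}),[Z\mid\_\,],K_i,\_\,,\dots,\_\,\rangle,\\
\mathbf K&=\langle K_1,\dots,K_\ell\rangle,\\
a\cdot\mathbf K&=\langle[\mathit{sw}_A(a)\mid K_1],\dots,[\mathit{sw}_A(a)\mid K_\ell]\rangle,
\end{aligned}
$$
where every underscore is a fresh variable. The program $\mathcal P_{\mathcal R}$ has the following clauses, with one clause (7) for each $f\in\Sigma$.
$$
\begin{array}{ll}
(1)&\mathsf r(Z)\ \text{:-}\ \mathsf{wait}(\mathsf s^c(\mathsf0),\langle I_1,\dots,I_\ell\rangle,\mathbf K,Z).\\
(2)&\mathsf{wait}(N,C,K,Z)\ \text{:-}\ \mathsf{steps}(N,C,C'),\ \mathsf{next}(N,C',K,Z).\\
(3)&\mathsf{steps}(\mathsf0,C,C).\\
(4)&\mathsf{steps}(\mathsf s(N),\langle G_1,\dots,G_\ell\rangle,C)\ \text{:-}\ \mathsf{steps}(N,\langle C_1,\dots,C_\ell\rangle,C).\\
(5)&\mathsf{next}(N,C,\mathsf{more}\cdot\mathbf K,Z)\ \text{:-}\ \mathsf{double}(N,N'),\ \mathsf{wait}(N',C,\mathbf K,Z).\\
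(6)&\mathsf{next}(N,C,\mathsf{go}\cdot\mathbf K,Z)\ \text{:-}\ \mathsf{label}([Z],\mathbf K).\\
(7)&\mathsf{label}([\langle\mathit{sw}_\Sigma(f),f(\vec Y)\rangle\mid L],\ f\cdot\mathbf K)\ \text{:-}\ \mathsf{label}([\vec Y\mid L],\mathbf K).\\
(8)&\mathsf{label}([\,],K).\\
(9)&\mathsf{double}(\mathsf0,\mathsf0).\\
(10)&\mathsf{double}(\mathsf s(N),\mathsf s(\mathsf s(N')))\ \text{:-}\ \mathsf{double}(N,N').
\end{array}
$$

The *control word of a derivation* records $\mathsf{more}$, $\mathsf{go}$, and $f$ for its uses of (5), (6), and (7), respectively.

The first arguments of $\mathsf{steps}$ and $\mathsf{double}$ are always ground numerals, and the first argument of $\mathsf{label}$ is always a list of known length. Hence a derivation of an $\mathsf r$-atom is determined by its control word and its length. Furthermore, if its control word properly extends $\mathsf{more}^h$, then it has used (4) at least $c\,2^h$ times.

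### 3.4 Correctness of the Transformation

Suppose that a derivation uses (4) exactly $n$ times. After the arguments have been passed along, its equations contain for every $i$ the *chain*
$$I_i=G_i^1,\qquad C_i^1=G_i^2,\qquad\dots,\qquad C_i^{n-1}=G_i^n.$$
The superscripts number the fresh variants of (4). We first show that such a chain enforces the decisions of a monitor whose input is known.

**Lemma 3.6 (Aborting Runs Prevent Derivations).** *Consider a derivation of an $\mathsf r$-atom with control word $w$ and $n$ uses of (4). Suppose that some solution $\sigma$ of its equations maps the argument of $\mathsf r$ to an instance of $\lceil t\rceil$, where $\pi_i(t)$ is ground. Then the run of $\mathcal M_i$ on $t$ and $w$ does not abort within $n$ instructions.*

*Proof.* We show by induction on $k\le n$ that $G_i^k\sigma$ is an instance of a code of the $k$-th configuration, as long as the run has such a configuration.

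For $k=1$, this follows from $I_i\sigma=G_i^1\sigma$. Indeed, (5), (6), and (7) force $K_i\sigma$ to begin with instances of the switches for $w$.

Now let $q$ be the state of the $k$-th configuration. By (S1), the two sides of $E_q\sigma$ are equal.

- For Push, this says that $C_i^k\sigma$ is an instance of a code of the next configuration.
- For Pop, it says that the inner case term is an instance of the switch on top of the stack, and that $Y\sigma$ is the remaining stack. A second use of (S1) gives the same conclusion.
- For Read, let $f(t_1,\dots,t_r)$ be the first term of the agenda. Then the inner case term is an instance of $\mathit{sw}_\Sigma(f)$, and $H\sigma$ is an instance of $f(\lceil t_1\rceil,\dots,\lceil t_r\rceil)$. By (S1), comparing the $i$-th components yields $H\sigma=f(\vec Y_f)\sigma$ and $C_i^k\sigma=D_f\sigma$. Again the conclusion follows.

For $k<n$, the chain gives $G_i^{k+1}\sigma=C_i^k\sigma$, which completes the induction. If $q$ carried Abort, then (S1) would give $\mathsf0=\mathsf s(\mathsf0)$. ∎

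For the converse, we must show that the monitors do not interfere with each other and do not create cyclic terms. The reason is that all of them traverse the data in prefix order.

**Lemma 3.7 (Existence of Refutations).** *For every $z\in\mathcal R$, the query $\mathsf r(\lceil z\rceil)$ has a refutation with control word $w(z)$. Its equations have a solution in finite terms.*

*Proof.* Take the clause sequence that has control word $w(z)$ and ends with (8). We first solve all its equations except the chains. This evaluates the numerals and unifies $\lceil z\rceil$ with a variant of itself built by (7). It also binds each $K_i$ to a list of fresh switches for $w(z)$ with a variable tail. Thus $I_i$ becomes a code of the initial configuration of $\mathcal M_i$ on $z$ and $w(z)$. Different chains now share only the variables of $\lceil z\rceil$.

Replace every variable $V$ of $\lceil z\rceil$ by a tuple $\langle V^1,\dots,V^\ell\rangle$ of fresh variables. It suffices to solve the chains after this replacement. If $V$ belongs to the switch at position $\nu$ of $z$, then we call $V^i$ an *$i$-variable of $\nu$*. All these variables are *data variables*, and the remaining ones are *local*.

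*One chain.* We solve the equations of chain $i$ from left to right, substituting each binding into the remaining equations. Until Halt is reached, we maintain the following invariant. The left-hand side of the next equation is a code of the current configuration, with the above replacement in its annotations, and it shares no variable with the remaining step terms.

Solving that equation binds $X_0,\dots,X_m$ to the encoded agenda and stacks. By (S2), only the equation between the two sides of $E_q$ remains, where $q$ is the current state. By Lemma 3.4(a), the instruction is not Abort and the run is not suspended.

- For Push, the equation binds $C_i$ to a code of the next configuration.
- For Pop, it binds $Y$ to the remaining stack. The variables of the popped switch occur nowhere else in the remaining equations. So (S2) applies and leaves an equation that binds $C_i$ to a code of the next configuration.
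- For Read, let $\nu$ be the position that is read and $f$ its symbol. We bind $H$ to $f$ applied to the annotated arguments, and $Y$ to the rest of the agenda. We bind the padding variables to the corresponding $j$-variables of $\nu$, where $j\ne i$. As in (S2), the $i$-variables of $\nu$ are bound to terms $\langle H,C_i\rangle$ or $\langle g(\vec Y_g),D_g\rangle$ with $g\in\Sigma$. These terms contain data variables only of positions strictly after $\nu$ in prefix order. The remaining equation $\langle H,C_i\rangle=\langle f(\vec Y_f),D_f\rangle$ binds $\vec Y_f$, and it binds $C_i$ to a code of the next configuration.
- For Halt, the equation is trivial. Each later equation of the chain just binds a variable to a fresh step term.

Every binding passes the occur check. So chain $i$ has a finite idempotent mgu $\theta_i$, and the only data variables bound by $\theta_i$ are $i$-variables.

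After $\nu$ has been read, the remaining equations contain data variables only of positions after $\nu$. Therefore, if $\theta_i$ binds a variable $V^i$ of $\nu$, then all data variables in $V^i\theta_i$ belong to positions strictly after $\nu$.

*All chains.* Consider the equations $W=W\theta_i$ for all $i$ and all variables $W$ bound by $\theta_i$. Their left-hand sides are pairwise distinct. A local variable on a left-hand side occurs on no right-hand side. A data variable depends only on data variables of later positions and on unbound local variables. Hence the system is acyclic and has a solution in finite terms. This solution satisfies every chain. ∎

Now we obtain the main theorem.

**Theorem 3.8 (One Program for All Given Filters).** *Let $\mathcal R\subseteq\mathcal T(\Sigma)$ have solvers for the argument filters $\pi_1,\dots,\pi_\ell$. With or without occur check, the definite program $\mathcal P_{\mathcal R}$ has the following properties.*

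*(a) For every linear term $t$ over $\Sigma$, the refutations of $\mathsf r(\lceil t\rceil)$ are in bijection with the instances $z\in\mathcal R$ of $t$. The refutation for $z$ turns $\lceil t\rceil$ into an instance of $\lceil z\rceil$, and its clause sequence depends only on $z$.*

*(b) For every term $t$ over $\Sigma$ such that $u=\pi_i(t)$ is ground, $\mathsf r(\lceil t\rceil)$ terminates and has cost $O(S_i(u))$.*

*(c) If in addition $|\mathit{Ans}_i(u)|\le1$, then its LD-tree is a single path.*

*The constant in (b) depends only on $\Sigma$, the filters, and the solvers.*

*Proof.* (a) A refutation has a control word $\mathsf{more}^h\,\mathsf{go}\,\mathit{pre}(z)$ for some ground term $z$. Its uses of (7) turn the argument of $\mathsf r$ into an instance of $\lceil z\rceil$. Hence $z$ agrees with $t$ at all non-variable positions of $t$. As $t$ is linear, $z$ is an instance of $t$.

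The refutation uses (4) at least $c\,2^h$ times. We apply Lemma 3.6 to the term $z$ and the filter $\pi_1$. Together with Lemma 3.4(c), it gives $z\in\mathcal R$ and $h=h(z)$. So the control word is $w(z)$, which determines the refutation.

Conversely, let $z\in\mathcal R$ be an instance of $t$. Then $\lceil z\rceil$ is an instance of $\lceil t\rceil$. The refutation for $z$ exists by Lemma 3.7 and lifting.

(b) Let $h^*$ be the least $h\ge0$ with $S_i(u)\le2^h$. By Lemmas 3.6 and 3.4(b), no derivation has the control word $\mathsf{more}^{h^*+1}$. So the derivations without $\mathsf{go}$ form a path of length $O(2^{h^*})$.

Now fix $h\le h^*$. By Lemmas 3.6 and 3.4(c), a control word $\mathsf{more}^h\,\mathsf{go}\,\alpha$ can only occur if $T_i(u)\le2^h$ and $\alpha$ is a prefix of a listed answer. There are at most $T_i(u)+1\le2^h+1$ such words $\alpha$. Each belongs to at most two derivations, because only (8) can follow without extending the control word. Summing over $h$ gives $O(2^{h^*})=O(S_i(u))$ nodes.

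(c) If there is no answer, then Condition 3 of Lemma 3.4(c) excludes $\mathsf{go}$ altogether. If there is one answer, then Condition 2 permits $\mathsf{go}$ only after $\mathsf{more}^{h^*}$, where a further $\mathsf{more}$ is impossible. Afterwards, Condition 3 determines every symbol. ∎

**Corollary 3.9 (Polynomial Modes and Injective Functions).**

*(a) If the solvers for $\pi_1,\dots,\pi_\ell$ run in polynomial time, then $\mathsf r(\lceil t\rceil)$ has cost polynomial in $|\pi_i(t)|$ whenever $\pi_i(t)$ is ground.*

*(b) Let $f$ be a partial injective function on ground terms. Suppose that $f$ and $f^{-1}$ are computed by multitape Turing machines that halt on all inputs, with running times $T_f$ and $T_{f^{-1}}$ that are at least the input size. Then one definite program computes both functions on annotated terms. For $y=f(x)$, the LD-trees for input $x$ and for input $y$ are the same single path, of length $O(T_f(x)+T_{f^{-1}}(y))$.*

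*Proof.* For (a), both the number of answers and their sizes are at most $T_i(u)$. Hence $S_i(u)$ is polynomial in $|u|$. For (b), apply Theorem 3.8 to the graph of $f$ and its two modings. ∎

In particular, one definite program handles both modes of Example 1.1 at polynomial cost.

## 4. Arbitrary Partial Instantiations

Theorem 3.8 concerns finitely many filters. We now ask when one program can cope with any pattern of known and unknown elements in a list.

Let $\mathcal R$ be a set of lists over $\{0,1\}$. A *partial word* is some $\rho\in\{0,1,*\}^n$. Its *completions* are the lists of length $n$ in $\mathcal R$ that agree with all its bits. Let $Q_\rho=\mathsf r(\lceil t\rceil)$, where $t$ is the list $\rho$ with distinct variables in place of the stars.

**Definition 4.1 (Refuter).** A *refuter* for length $n$ is a circuit built from binary AND and OR gates and constants, with inputs $e_{j,b}$ for $1\le j\le n$ and $b\in\{0,1\}$. A partial word $\rho$ sets $e_{j,b}=1$ iff $\rho_j=b$. For each partial word, the output must be 1 iff it has no completion.

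The first part of the next theorem uses the circuit encoding of Dwork et al. [1984]. The second uses a halving argument like the one for the rank of decision trees [Ehrenfeucht and Haussler 1989].

**Theorem 4.2 (Programs and Monotone Circuits).** *Let $s=s(n)\ge n+2$.*

*(a) Suppose that a refuter for length $n$ can be computed from $n$ in time $s$. Then there is a definite program such that every $Q_\rho$ has exactly one refutation per completion. Its cost is $s^{O(1)}+O(nk)$, where $k$ is the number of completions.*

*(b) Conversely, consider a definite program for which $Q_\rho$ has a refutation iff $\rho$ has a completion. Suppose that the cost of $Q_\rho$ is at most $s$ whenever there is no completion. Then a refuter for length $n$ can be computed from $n$ and $s$ in time $s^{O(\log s)}$.*

*Proof.* (a) We assign a pair of terms to each wire and a pair $(L_g,R_g)$ to each node $g$ of the refuter, working backwards from the output.

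- An additional wire leaving the output node gets $(0,1)$.
- $L_g$ and $R_g$ are the lists of the first and of the second components of the wires leaving $g$.
- Both wires entering an OR gate $g$ get $(L_g,R_g)$.
- The two wires entering an AND gate $g$ get $(L_g,M_g)$ and $(M_g,R_g)$, where $M_g$ is a fresh variable.

Fix values for the inputs, and impose $L_g=R_g$ for every true input and every constant 1. We claim that these equations are solvable iff the output is 0, and that they then have a solution in finite terms.

By forward induction, every solution satisfies $L_g=R_g$ for all true nodes $g$. So output 1 would give $0=1$.

Now suppose that the output is 0. Working backwards, set $M_g=L_g$ if the first input of the AND gate $g$ is true, and set $M_g=R_g$ otherwise. These are finite terms. We show by backward induction that every wire leaving a true node has equal components. Such a wire is not the output wire. If it enters a true gate $g$, then $L_g=R_g$ by induction, which suffices. Otherwise, it is the only true input of an AND gate $g$, and the choice of $M_g$ makes its components equal. This proves the claim.

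The program first traverses the list to obtain $n$ and its elements. It then computes the refuter and builds the above terms with sharing, storing them in a table with ground keys. These are deterministic computations controlled by ground terms, so clauses with mutually exclusive heads perform them in $s^{O(1)}$ steps.

Next, the program imposes the equations for the constants 1. It unifies the $j$-th list element with $\langle\mathit{case}_{f\in\Sigma}(F_f),\_\,\rangle$. Here, $F_b$ is $L_g\doteq R_g$ for the input $g=e_{j,b}$, and $F_f$ is $0\doteq0$ for all other symbols $f$. Finally, it unifies the elements from left to right with $\lceil0\rceil$ or $\lceil1\rceil$.

By (S2) and the claim, a derivation reaches or continues this last phase exactly as long as the current partial word has a completion. Hence that phase has $O(nk+1)$ nodes and one refutation per completion.

(b) Number the clauses $1,\dots,d$, where we may assume $d\ge2$. Call a clause sequence *dead* for $\rho$ if it is not a derivation of $Q_\rho$ and none of its prefixes is a refutation. We encode a sequence $v$ by bits $v_{j,a}$, which state that its $j$-th clause is $a$.

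First we construct, for each $k\le s$, a monotone circuit $F_{0,k}(v,e)$ of size $s^{O(1)}$. On the encodings of a sequence of length $k$ and a partial word, it outputs 1 iff the sequence is dead.

The equations of $v$ for the query $Q_{*^n}$ have size $O(s)$, where we stop recording once the query is empty. Their term graph can be computed from $v$ by a circuit of polynomial size. We make this circuit monotone by pushing negations to the inputs and replacing $\neg v_{j,a}$ by $\bigvee_{a'\ne a}v_{j,a'}$. For each $e_{j,b}=1$, we add the equation between the $j$-th query variable and $\lceil b\rceil$.

Unsolvability is detected by closing the equations under symmetry, transitivity, and decomposition, and then testing for a clash. With occur check, we also test for a cycle. These operations are monotone and need polynomially many iterations. This yields $F_{0,k}$.

We now define $F_{h+1,k}(v,e)$. For $j=k+1,\dots,s$ in turn, it computes
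$$x_{j,a}=F_{h,j}(v_1\dots v_{j-1}\,a,\ e)\qquad\text{and}\qquad v_{j,a}=\bigwedge_{a'\ne a}x_{j,a'}.$$
Thus it extends $v$ by a clause once all alternatives have been refuted. Its output is
$$F_{0,k}(v,e)\ \vee\ \bigvee_{j=k+1}^{s}\ \bigwedge_{a=1}^{d}x_{j,a}.$$

*Suppose that $\rho$ has a completion.* By truncating or padding a refutation, we get a sequence $p$ of length $s$ without dead prefixes. We show by induction on $h$ that $F_{h,k}(v,e)=0$ whenever $v$ is bitwise at most the encoding of $p_1\dots p_k$.

For $h=0$, this follows from monotonicity. In the step, we consider $j=k+1,\dots,s$ in turn. The induction hypothesis gives $x_{j,p_j}=0$, so $v_{j,a}=0$ for all $a\ne p_j$. Hence the extended vector is still at most the encoding of $p_1\dots p_j$, and every disjunct of the output is 0.

*Suppose that $\rho$ has no completion.* Then the sequences that are not dead are exactly the at most $s$ nodes of the LD-tree. We show that $F_{h,k}(v,e)=1$ whenever $v$ encodes a sequence that is a prefix of fewer than $2^h$ nodes.

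This is clear if $v$ is dead, which covers $h=0$. In the step from $h$ to $h+1$, at most one child of $v$ has a subtree with at least $2^h$ nodes. If there is none, then all $x_{k+1,a}$ are 1. If there is one, then either all $x_{k+1,a}$ are 1 or the bits $v_{k+1,a}$ encode exactly this child. In the latter case, we repeat the argument at that child. All nodes have depth less than $s$, so eventually some disjunct is 1.

For $h=\lfloor\log_2s\rfloor+1$, the circuit $F_{h,0}$ is therefore a refuter. Its size and its construction time are $(ds)^{O(h)}=s^{O(\log s)}$. ∎

So a program that is correct for all $Q_\rho$ and has cost $2^{(\log n)^{O(1)}}(k+1)$ exists if and only if refuters can be constructed in time $2^{(\log n)^{O(1)}}$.

**Example 4.3.** Let $\mathcal R$ be generated by a context-free grammar in Chomsky normal form. Let $g_{A,i,j}$ state that $A$ derives no word agreeing with $\rho$ on positions $i,\dots,j$. Then $g_{A,i,i}$ is the conjunction of $e_{i,1-b}$ over the rules $A\to b$. For $i<j$,
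$$g_{A,i,j}=\bigwedge_{A\to BC}\ \bigwedge_{i\le l<j}\big(g_{B,i,l}\vee g_{C,l+1,j}\big).$$
This is a refuter of size $O(n^3)$. Hence one definite program, without tabling, lists the completions of every annotated partial word at polynomial initial cost and linear cost per completion.

**Example 4.4.** Tardos [1988] exhibited a monotone Boolean function $\varphi$ that is computable in polynomial time, but needs monotone circuits of size $2^{n^{\Omega(1)}}$ for infinitely many $n$. Let $\mathcal R=\varphi^{-1}(0)$.

A partial word has a completion iff $\varphi$ is 0 after replacing all stars by 0. So its completions can be listed with polynomial delay. On the other hand, a refuter with all inputs $e_{j,0}$ set to 0 computes $\varphi$. By Theorem 4.2(b), every correct definite program has cost $2^{n^{\Omega(1)}}$ on infinitely many failing queries $Q_\rho$. Thus Corollary 3.9(a) does not extend from finitely many filters to all partial instantiations.

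## 5. Formal Comparison with Ground Representations

One might hope to replace the annotation by a suitable ground encoding. We now show that this is impossible for the relation $\mathit{Ev}$ of Example 1.1. On ground input, unification amounts to matching, and too few sets of inputs can be described by matching.

A *ground representation* is any map $\gamma$ from polynomials and field elements to finite ground terms. It need not be computable.

**Theorem 5.1 (Lower Bound for Ground Representations).** *Let $\gamma$ be a ground representation with $|\gamma(x)|\le s$ for all $x\in\mathbb F_{2^n}$, and let*
$$k=2n+\lceil2s\log_2(2s+1)\rceil+2,$$
*where $\lceil\cdot\rceil$ denotes rounding up. Let $\mathcal P$ be a definite program with $d$ clauses such that $\mathsf r(\gamma(p),\gamma(x),\gamma(y))$ has a refutation iff $(p,x,y)\in\mathit{Ev}$.*

*Then there is a monic polynomial $p$ of degree $k$ over $\mathbb F_{2^n}$ with*
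$$\tau_1\,\tau_2\ \ge\ \frac{2^n}{8d^2k^2}.$$
*Here, $\tau_1$ is the average cost of $\mathsf r(\gamma(p),\gamma(x),Y)$ over all $x$, and $\tau_2$ is the average cost of $\mathsf r(\gamma(p),X,\gamma(y))$ over all $y$.*

*Proof.* Let $N=2^n$. We may assume $k\le N/2$, since otherwise the bound is less than 1.

*Choosing the polynomial.* A *pattern* is a pair of terms $(g,g')$, up to renaming, that has some $(\gamma(x),\gamma(y))$ as an instance. It is determined by $x$, $y$, and the information which variable, if any, stands at each of their at most $2s$ positions. So the number of patterns is at most
$$N^2(2s+1)^{2s}\le2^{k-2}.$$
With a pattern we associate the sets
$$
\begin{aligned}
A&=\{x\mid\gamma(x)\text{ is an instance of }g\},\\
B&=\{y\mid\gamma(y)\text{ is an instance of }g'\},\\
C&=\{(x,y)\mid(\gamma(x),\gamma(y))\text{ is an instance of }(g,g')\}.
\end{aligned}
$$

Choose a monic polynomial $p$ of degree $k$ uniformly at random. Its values at any $k$ distinct points are independent and uniform. If $|A||B|\le N/2$, then
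$$\Pr\big[\,|A\cap p^{-1}(B)|\ge k\,\big]\le\binom{|A|}{k}\Big(\frac{|B|}{N}\Big)^k\le2^{-k}.$$
If $|C|\ge k$, then $C$ is contained in the graph of $p$ with probability at most $N^{-k}\le2^{-k}$. By the union bound, there is a $p$ such that all patterns satisfy:

(i) if $|A\cap p^{-1}(B)|\ge k$, then $|A||B|>N/2$;

(ii) if $C$ is contained in the graph of $p$, then $|C|<k$.

*Finding many nodes.* Consider the LD-tree of $\mathsf r(\gamma(p),X,Y)$. For each $x$, choose a refutation of $\mathsf r(\gamma(p),\gamma(x),\gamma(p(x)))$. By lifting, it is a leaf of this tree. For a node $v$, let $Z_v$ be the set of those $x$ whose chosen refutation extends $v$.

If $Z_v$ is not empty, then the mgu for $v$ maps $(X,Y)$ to a pattern. Let $A_v$, $B_v$, and $C_v$ be its associated sets. We have $Z_v\subseteq A_v\cap p^{-1}(B_v)$. If $v$ is a refutation, then correctness of $\mathcal P$ implies that $C_v$ is contained in the graph of $p$. In that case, $|Z_v|\le|C_v|<k$ by (ii).

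Starting with no element marked, repeatedly select a deepest node $v$ such that $Z_v$ has at least $k$ unmarked elements, and mark these elements. Such a node is not a refutation, and each of its at most $d$ children has fewer than $k$ unmarked elements. So each step marks fewer than $dk$ elements. The process stops when fewer than $k$ elements are unmarked. Hence it selects
$$K\ge\frac{N-k}{dk}\ge\frac{N}{2dk}$$
distinct nodes. By (i), each of them satisfies $|A_v||B_v|>N/2$.

*Counting.* If $x\in A_v$, then the equations of $v$ remain solvable after adding $X=\gamma(x)$. So $v$ is a derivation of $\mathsf r(\gamma(p),\gamma(x),Y)$. Summing over the selected nodes gives $N\tau_1\ge\sum_v|A_v|$. In the same way, $N\tau_2\ge\sum_v|B_v|$. By the Cauchy–Schwarz inequality,
$$N^2\tau_1\tau_2\ \ge\ \Big(\sum_v\sqrt{|A_v||B_v|}\Big)^2\ \ge\ \frac{K^2N}{2}.$$
Inserting the bound on $K$ proves the theorem. ∎

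If $s$ is polynomial in $n$, then $p$ has $n^{O(1)}$ bits and $\tau_1\tau_2\ge2^n/n^{O(1)}$. So a program that evaluates polynomials at polynomial cost cannot find roots faster than by trying all field elements, up to a polynomial factor. In contrast, Corollary 3.9(a) gives polynomial cost in both modes on annotated terms.

It is also not enough that the data merely contain variables. The program has to bind them.

**Corollary 5.2 (Programs That Do Not Instantiate Their Data).** *Let $\gamma$ map to possibly non-ground terms, with the size bound of Theorem 5.1 and with disjoint variables in different arguments. Suppose that $\mathsf r(\gamma(p),\gamma(x),\gamma(y))$ has no refutation if $(p,x,y)\notin\mathit{Ev}$. Suppose further that it otherwise has a refutation which leaves the query unchanged up to renaming. Then the conclusion of Theorem 5.1 still holds.*

*Proof.* Replace all variables in the values of $\gamma$ by one constant. A refutation that does not instantiate the query is a refutation of every instance. By lifting, no new refutations arise and no cost increases. Now apply Theorem 5.1. ∎

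## 6. Discussion and Limitations

Our cost measure counts resolution steps. It does not hide an exponential amount of work. The equations of a derivation have size linear in its length plus the size of the query, and they can be solved in polynomial time on shared terms. So the polynomial bounds also hold for the actual running time of such an implementation. The *linear* bounds are claimed only for the number of resolution steps. We have not evaluated the transformation experimentally.

The approach has the following limitations.

1. **Queries must be annotated.** The annotation is a single replacement on the text of the query and does not depend on the mode. But by Theorem 5.1, its effect cannot be obtained from definite clauses that receive unannotated ground arguments.

2. **Switches are used up.** A call binds the variables of the switches that it reads, so the resulting term should not be passed to another such call. A fresh copy of $\lceil z\rceil$ can be produced from any instance of it in $|z|$ deterministic steps, using one clause per symbol:
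$$\mathsf{fresh}(\langle\_\,,f(Y_1,\dots,Y_k)\rangle,\langle\mathit{sw}_\Sigma(f),f(Y_1',\dots,Y_k')\rangle)\ \text{:-}\ \mathsf{fresh}(Y_1,Y_1'),\dots,\mathsf{fresh}(Y_k,Y_k').$$
For the same reason, Theorem 3.8(a) is stated for linear queries. If a variable is repeated, then a monitor may read one switch twice, and answers may be lost. The termination bound in Theorem 3.8(b) holds for such queries as well.

3. **Every input must have finitely many ground answers.** Moreover, $S_i(u)$ includes the time that the other solvers spend on these answers. So adding a slow mode can slow down a fast one.

4. **Theorem 5.1 concerns plain LD-resolution.** It does not cover tabling or constraint solvers. It also leaves open how much can be achieved with non-ground representations in which no variable is repeated.

## 7. Conclusion

We presented a transformation from solvers for finitely many argument filters to one definite logic program. On annotated terms, this program terminates for every given filter under the left-to-right selection rule, with or without occur check. It has polynomial cost whenever all solvers do. For a function and its inverse, it follows the same single path in both directions, with a length linear in the sum of the two running times.

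For arbitrary partial instantiations of annotated bit lists, we characterized the power of definite programs by uniform monotone circuits, up to quasi-polynomial overhead. Finally, we showed that for polynomial evaluation and root finding, every ground representation of polynomial size forces exponential cost in one of the two modes. For this relation, letting unification instantiate the data, instead of only matching against them, reduces the cost from exponential to polynomial.
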